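# Certifying Pairwise Interactions of Independent Stochastic Agents: Worst-Case Rank of Nonnegative and Signed Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor trees certify temporal-logic specifications of $N$ decoupled stochastic agents by a sum of nonnegative rank-1 tensors. We determine how far this approach extends to pairwise interactions such as collision avoidance. For double integrators with Gaussian noise and a large enough collision radius, accurate tensor trees can require $N^{\Omega(N)}$ vertices. Signed terms remove this obstruction. Consider agents that run fixed local policies, any pairwise specification, any horizon, and a grid of $n\ge2$ initial states per agent. We construct a tensor that lower bounds the satisfaction probability on the grid and is within $\varepsilon$ of it wherever it is at least $p$. For fixed $0<\varepsilon\le p$, the rank is polynomial in $N$ and $n$. If also $p+2\varepsilon<1$, and $n$ and $1/\varepsilon$ are polynomial in $N$, the worst-case rank is $N^{\Theta(k^*)}$, where $k^*$ is the largest integer $k$ with $p^{1/k}+2\varepsilon^{1/k}<1$. Polynomial rank can fail once the agents share a random automaton mode or a constraint involves three agents.

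## 1. Introduction

Correct-by-design synthesis returns a controller together with a lower bound on its probability of satisfying a specification. For a team, this bound is a function of the joint initial state, and its table grows exponentially with the number of agents. Wang et al. (2025a) store it as a tensor tree, with one rank-1 tensor for each path of the specification automaton. Wang et al. (2025b) make the tree robust to abstraction errors and apply it to 20 continuous-state agents. They leave specifications with interactions among agents as future work.

Later extensions treat counting specifications (Qiu et al., 2026) and robust Markov decision processes (Wang et al., 2026). Both keep the nonnegative rank-1 terms. Outside this framework, interactions have been handled by max-plus low-rank approximations (Akian et al., 2026) and by pairwise surrogates without error control (Basermann et al., 2026). Collision risk is often certified by the union bound (Blackmore et al., 2011). That bound is sound, but it can be vacuous when collisions occur in clumps. To our knowledge, the rank needed for an accurate certificate of an interaction specification has not been determined.

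**Contributions.** We study the rank of lower bounds that are $\varepsilon$-accurate wherever the satisfaction probability is at least $p$.

1. For collision avoidance of Gaussian double integrators, tensor trees can need $N^{\Theta(N)}$ vertices. This holds for any labelling, automaton and pruning, provided two agents aimed at the same point collide with probability above $\varepsilon$ (Theorem 1).
2. For local policies and arbitrary pairwise constraints, signed tensors of polynomial rank suffice for fixed $0<\varepsilon\le p$, uniformly in the horizon (Theorems 2 and 3). The key step is an inclusion–exclusion formula whose error is controlled by the satisfaction probability alone.
3. The degree of this polynomial is optimal up to a constant factor when $p+2\varepsilon<1$ and the grid size and $1/\varepsilon$ are polynomial in $N$ (Theorem 4 and Corollary 1).
4. With a shared mode or three-agent constraints, rank $2^{\Omega(\sqrt N)}$ can be necessary when $\varepsilon\le(1-p)/3$ (Proposition 1).

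Several ideas come from other fields. Exponential gaps between signed and nonnegative matrix rank are known from set disjointness (Razborov, 1992; Fiorini et al., 2015). Lemma 1 follows Razborov's idea of planting one coincidence, with an $N$-party estimate that gives factorial growth. Tensors that detect distinct indices also appear in colour coding (Alon et al., 1995; Pratt, 2019).

Counting only the first event of a clump is standard in Poisson approximation (Arratia et al., 1989), and Dohmen (2003) surveys other pruned inclusion–exclusion formulas. For arbitrary events, intersections of bounded order do not approximate a union (Linial and Nisan, 1990). Our bounded order comes from Lemma 2, which uses both independence and the pairwise structure.

## 2. Framework and approach

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$. A tensor is a real function on a finite product set $X=X_1\times\dots\times X_N$, and $\operatorname{mean}(F)$ is its uniform average. A canonical polyadic decomposition (CPD) with $R$ terms is an expression
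$$F(x)=\sum_{z=1}^R\prod_{i=1}^N f_i^z(x_i).$$
The least possible $R$ is $\operatorname{rank}(F)$. A CPD is *nonnegative* if all its factors are.

### 2.2 System models: Stochastic difference equations

We consider $N\ge2$ agents
$$x_i^+=f_i(x_i,u_i)+w_i,\qquad y_i=g_i(x_i),\tag{1}$$
with independent disturbances. The output trajectory of agent $i$ up to the horizon $T$ is $\omega_i=(y_i[0],\dots,y_i[T])$. Each agent has a grid $X_i$ of $n\ge2$ initial states.

**Definition 1 (Local policy).** A policy is *local* if the input of each agent depends only on that agent's own history.

Under a local policy the $\omega_i$ are independent, and the law of $\omega_i$ depends only on the initial state $x_i$. Our upper bounds use nothing else, so they also apply to finite abstractions of (1).

Our main lower bounds use the double integrator
$$s_i^+=s_i+\nu_i+w_i,\qquad \nu_i^+=\nu_i+u_i+w_i',\qquad y_i=s_i,\tag{2}$$
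with independent standard normal disturbances. Given a collision radius $r>0$, we fix the collision-free initial positions $s_i[0]=2ri$ and vary only the initial velocities. We say that agent $i$ *aims at* the point $s_i[0]+\nu_i[0]$. Whatever their inputs, two agents that aim at the same point are more than $r$ apart at time 1 with probability
$$\kappa:=\mathbb P(|w_1-w_2|>r)\le e^{-r^2/4}.$$

### 2.3 Specification

**Definition 2 (Pairwise specification).** A *pairwise specification* consists of measurable $\{0,1\}$-valued *tasks* $\phi_i(\omega_i)$ and *conflicts* $B_{ij}(\omega_i,\omega_j)$, $i<j$. Its value function under a given policy is
$$\mathcal V(x)=\mathbb E_x\Big[\prod_i\phi_i\prod_{i<j}(1-B_{ij})\Big],\qquad x\in X.$$

Tasks and conflicts may be any bounded-horizon temporal formulas on one and two agents, respectively. *Collision avoidance* is the case in which $\phi_i\equiv1$, and $B_{ij}=1$ exactly when $|y_i[t]-y_j[t]|\le r$ for some $t\le T$.

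### 2.4 Problem statement & Approach

A lower bound must be sound everywhere. It needs to be accurate only where the required probability is attained.

**Definition 3 (Certificate).** For $p,\varepsilon\in(0,1)$, a tensor $F$ is a *$(p,\varepsilon)$-certificate* if $F\le\mathcal V$ on $X$, and $F(x)\ge\mathcal V(x)-\varepsilon$ whenever $\mathcal V(x)\ge p$.

If $p=\varepsilon$, then $\max(F,0)$ is within $\varepsilon$ of $\mathcal V$ on the whole grid.

**Definition 4 (Tree type).** A tensor is of *tree type* with $R$ vertices and offset $b\ge0$ if it equals $G-b$, where $G$ has a nonnegative CPD with $R$ terms.

The robust-tree bound of Wang et al. (2025b, Thm. 2) has this form with $b=0$, as do the bounds of Qiu et al. (2026) and Wang et al. (2026). The a-posteriori bound of Wang et al. (2025b, Thm. 1) has it with $b=\boldsymbol\delta T$, where $\boldsymbol\delta\le1$ is the joint probability deviation. Changing the labelling, automaton, agent-wise abstraction or pruning preserves the form. Reading the initial letter counts as one more level of the tree.

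***Problem statement:*** *Find the worst-case size of a $(p,\varepsilon)$-certificate for a pairwise specification, among tensors of tree type and among all CPDs.*

Section 3 treats tree type. Section 4 constructs signed certificates, and Section 5 shows that their rank exponent has the right order.

## 3. Tensor trees under collision avoidance

A nonnegative term cannot be cancelled, so each term must keep the agents apart by itself. The next lemma shows that such a term covers very little of the grid.

**Lemma 1 (Mean of a tree-type tensor).** *Let $F$ on $[n]^N$ be of tree type with $R$ vertices and offset $b$. Suppose that $F\le1$, and that $F(a)\le\kappa$ whenever two coordinates of $a$ coincide. Then for every $\theta\in(0,1)$,*
$$\operatorname{mean}(F)\le\frac{\kappa+b}{\theta^2}-b+\frac{(1+b)R}{\lfloor(1-\theta)N\rfloor!}.\tag{3}$$

*Proof.* Discard zero terms and write
$$G(a)=F(a)+b=\sum_z \lambda_z\prod_i\rho_i^z(a_i),$$
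where $\lambda_z>0$ and each $\rho_i^z\ge0$ has mean 1. Then $\operatorname{mean}(G)=\sum_z\lambda_z$. Put
$$\langle\rho,\rho'\rangle=\frac1n\sum_{t\in[n]}\rho(t)\rho'(t),\qquad c_z=\sum_{i\ne j}\langle\rho_i^z,\rho_j^z\rangle .$$
The average of $G$ over $\{a:a_i=a_j\}$ equals $\sum_z\lambda_z\langle\rho_i^z,\rho_j^z\rangle$ and is at most $\kappa+b$. Hence $\sum_z\lambda_zc_z\le(\kappa+b)N^2$. The terms with $c_z>\theta^2N^2$ therefore have total weight at most $(\kappa+b)/\theta^2$.

Fix any other term $z$. Let $M_i=\max\rho_i^z\ge1$, and number the agents so that $M_1\le\dots\le M_N$. Note that $\langle\rho_i^z,\rho_i^z\rangle\le M_i$. The function $\sigma=\sum_{i\le s}\rho_i^z$ has mean $s$, so
$$s^2\le\langle\sigma,\sigma\rangle\le sM_s+\theta^2N^2 .$$
For $s\ge\theta N$ this gives $M_s\ge s-\theta N$. With $J=\lfloor(1-\theta)N\rfloor$, we get $M_{N-J+t}\ge t$ for $t=1,\dots,J$, and so $\prod_iM_i\ge J!$.

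The largest entry of term $z$ is $\lambda_z\prod_iM_i$, and it is at most $\max G\le1+b$. Thus $\lambda_z\le(1+b)/J!$. Adding the two groups of terms proves (3). ∎

**Theorem 1 (Factorial size of tensor trees).** *Consider collision avoidance for (2) with $T\ge1$. Let agent $i$ aim at $2ra_i$, where $a_i\in[n]$ indexes its grid.*

*(i) With zero inputs, $\operatorname{mean}(\mathcal V)\ge1-T\binom N2/n$.*

*(ii) For every policy, every tree-type lower bound $F\le\mathcal V$ satisfies (3).*

*(iii) Fix $T,r,b,p,\varepsilon$ with $\kappa<1-\varepsilon$, and take zero inputs and $n=N^3$. As $N\to\infty$, every $(p,\varepsilon)$-certificate of tree type with offset $b$ has*
$$R\ge N^{(1-\sqrt\gamma-o(1))N},\qquad \gamma=\frac{\kappa+b}{1-\varepsilon+b}<1 .$$

*Proof.* (i) At time $t\ge1$, the position of agent $j$ is $2rta_j$ plus a quantity that does not depend on $a_j$. Given $a_i$ and all disturbances, almost surely at most one value of $a_j$ puts agent $j$ within distance $r$ of agent $i$. A union bound over pairs and times proves the claim.

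(ii) The inputs do not affect the positions at time 1. Hence $\mathcal V(a)\le\kappa$ whenever two coordinates coincide, and Lemma 1 applies.

(iii) By (i) and Markov's inequality, $\mathcal V<p$ on an $o(1)$ fraction of the grid. Since $F\ge-b$ there, $\operatorname{mean}(F)\ge1-\varepsilon-o(1)$. For fixed $\theta\in(\sqrt\gamma,1)$, inequality (3) gives $R=\Omega(\lfloor(1-\theta)N\rfloor!)$. Apply Stirling's formula and let $\theta\downarrow\sqrt\gamma$. ∎

**Section summary.** Every nonnegative tensor has a nonnegative CPD with $n^{N-1}$ terms. The optimal tree size in (iii) is therefore $N^{\Theta(N)}$, and its logarithm has the same order as that of the full table.

## 4. Signed tensors from leading conflicts

### 4.1 Inclusion–exclusion over leading conflicts

Ordinary inclusion–exclusion converges slowly when one agent conflicts with many others. We count only selected conflicts. Order the pairs of agents lexicographically.

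**Definition 5 (Leading conflict).** A pair is *leading* if it is in conflict and no earlier pair that shares an agent with it is in conflict. Let $Z$ be the number of leading pairs.

Leading pairs are disjoint. The first pair in conflict is leading, so $Z=0$ exactly when there is no conflict. For odd $d\ge1$, define
$$F_d(x)=\mathbb E_x\Big[\prod_i\phi_i\;\sum_{k=0}^d(-1)^k\binom Zk\Big].\tag{4}$$

The expected number of conflicts can grow with $N$ even when the team is safe with probability 0.9. In contrast, all factorial moments of $Z$ are controlled by the probability of being safe.

**Lemma 2 (Factorial moments of leading conflicts).** *Let $\omega_1,\dots,\omega_N$ be independent and finitely valued, and let $U=\mathbb P(Z=0)>0$. For arbitrary conflicts $B_{ij}$ and every $k\ge1$,*
$$\mathbb E\binom Zk\le\frac{(8\ln(1/U))^k}{k!}.$$

The proof is in the Appendix.

**Theorem 2 (Explicit signed certificate).** *Consider a pairwise specification and a local policy. Suppose that each $\omega_i$ lies in a set of at most $K$ trajectories, the same for all initial states. Let $v(x)=\prod_i\mathbb E_{x_i}\phi_i$. For odd $d$, we have $F_d\le\mathcal V$ and*
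$$\operatorname{rank}(F_d)\le\sqrt e\,(NK)^{2d}.$$
*Wherever $\mathcal V>0$,*
$$\mathcal V-F_d\le v\,\frac{(8\ln(v/\mathcal V))^{d+1}}{(d+1)!}\le\frac{(8\ln(1/\mathcal V))^{d+1}}{(d+1)!}.\tag{5}$$

*Proof.* The sum in (4) equals 1 if $Z=0$. Otherwise it equals $-\binom{Z-1}d$, which lies between $-\binom Z{d+1}$ and 0. Therefore
$$0\le\mathcal V-F_d\le\mathbb E_x\Big[\prod_i\phi_i\,\binom Z{d+1}\Big].$$
Suppose $\mathcal V(x)>0$ and condition on all tasks being met. The trajectories remain independent, and $Z=0$ has conditional probability $\mathcal V/v$. Lemma 2 gives the first inequality in (5). The second follows from $\mathcal V\le v\le1$.

For the rank, let $I_e$ indicate that the pair $e$ is leading. Then
$$\binom Zk=\sum_{\mathcal M}\prod_{e\in\mathcal M}I_e,$$
where $\mathcal M$ ranges over the sets of $k$ disjoint pairs. There are at most $(N^2/2)^k/k!$ such sets.

Fix $\mathcal M$ and let $S$ be its set of $2k$ agents. Every conflict on which $\prod_{e\in\mathcal M}I_e$ depends involves an agent of $S$. Once the trajectories $\omega_S$ are fixed to a value $\bar\omega$, we can therefore write
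$$\prod_i\phi_i\prod_{e\in\mathcal M}I_e=c(\bar\omega)\prod_{j\notin S}\chi_j^{\bar\omega}(\omega_j).$$
Here $c(\bar\omega)\in\{0,1\}$ collects the conditions inside $S$. The function $\chi_j^{\bar\omega}$ is $\phi_j$ times the required factors $1-B_{ij}$ with $i\in S$. By independence, the expectation of this product is
$$\sum_{\bar\omega}c(\bar\omega)\prod_{i\in S}\mathbb P_{x_i}(\omega_i=\bar\omega_i)\prod_{j\notin S}\mathbb E_{x_j}\chi_j^{\bar\omega}.$$
This is a CPD with at most $K^{2k}$ terms. Summing over $\mathcal M$ and $k\le d$ gives at most $\sum_{k\le d}(NK)^{2k}/(2^kk!)\le\sqrt e\,(NK)^{2d}$ terms. ∎

Each factor is a single-agent probability, so the construction never visits the joint grid. The proof also applies to independent random initial states. Hence (5) remains true when $\mathcal V$, $v$ and $F_d$ are replaced by their averages under any product distribution.

**Policy optimization.** The integrand in (4) does not depend on the policy. Suppose the trajectory sets are finite and some local policy attains $\mathcal V(x)\ge p$. By (5), a local policy that maximizes $F_d(x)$ is then within $(8\ln(1/p))^{d+1}/(d+1)!$ of the best local policy. We make no claim about the cost of this maximization.

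### 4.2 Horizon-independent rank

For a finite abstraction, $K$ can grow exponentially with $T$. For (1) it is usually infinite. Sampling each agent separately removes both difficulties.

**Theorem 3 (Polynomial rank for every horizon).** *Consider a pairwise specification, a local policy and any horizon. Let $0<\varepsilon\le p<1$ and $\beta\in(0,1)$. Choose an odd $d$ and an integer $m$ with*
$$\frac{1}{(d+1)!}\Big(8\ln\frac1{p-\varepsilon/4}\Big)^{d+1}\le\frac\varepsilon2,\qquad m=\Big\lceil\frac8{\varepsilon^2}\ln\frac{2n^N}\beta\Big\rceil.\tag{6}$$
*There is a $(p,\varepsilon)$-certificate of rank at most $2(Nnm)^{2d}$. With probability at least $1-\beta$, one is obtained from $m$ simulated trajectories per agent and grid state.*

*Proof.* Draw the trajectories independently, and replace the law of $\omega_i$ given $x_i$ by its empirical law. Let $\tilde{\mathcal V}$ and $\tilde F_d$ be the value function and the tensor (4) for the product of these laws. Theorem 2 applies to them with $K=nm$.

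We bound $\tilde{\mathcal V}-\mathcal V$ by the averaging argument of Hoeffding (1963). Fix $x$ and index the samples of each agent by $\mathbb Z_m$. For $t\in\mathbb Z_m^N$, let $A_t$ be the fraction of $s\in\mathbb Z_m$ for which $(\omega_1^{s+t_1},\dots,\omega_N^{s+t_N})$ satisfies the specification. Each $A_t$ averages $m$ independent Bernoulli variables of mean $\mathcal V(x)$, and $\tilde{\mathcal V}(x)$ is the average of the $A_t$. Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\,e^{\theta(\tilde{\mathcal V}(x)-\mathcal V(x))}\le e^{\theta^2/(8m)}\qquad(\theta\in\mathbb R).$$
Hence $|\tilde{\mathcal V}(x)-\mathcal V(x)|>\varepsilon/4$ has probability at most $2e^{-m\varepsilon^2/8}\le\beta n^{-N}$. With probability at least $1-\beta$, the error is at most $\varepsilon/4$ on the whole grid.

On this event put $F=\tilde F_d-\varepsilon/4$. Then $F\le\tilde{\mathcal V}-\varepsilon/4\le\mathcal V$. If $\mathcal V(x)\ge p$, then $\tilde{\mathcal V}(x)\ge p-\varepsilon/4$, and (5) and (6) give
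$$F(x)\ge\tilde{\mathcal V}(x)-3\varepsilon/4\ge\mathcal V(x)-\varepsilon .$$
Finally, $\operatorname{rank}(F)\le\sqrt e\,(Nnm)^{2d}+1\le2(Nnm)^{2d}$. ∎

## 5. Optimal rank and limits of signed tensors

### 5.1 A matching lower bound

**Theorem 4 (Lower bound for all CPDs).** *Let $p,\varepsilon\in(0,1)$ and an integer $k\ge1$ satisfy $p^{1/k}+2\varepsilon^{1/k}<1$. Let $N\ge8k^2$, and let $r$ be such that $\kappa\le p$. For collision avoidance of (2) with $T=1$, there are grids with $n=2$ on which, for every policy, every $(p,\varepsilon)$-certificate satisfies*
$$\operatorname{rank}(F)\ge\frac18\Big(\frac N{4k}\Big)^k .$$

*Proof.* Let $M$ be the largest power of two not exceeding $N/(2k)$. Then $M>N/(4k)\ge2k$. Let $H$ be an $M\times M$ Hadamard matrix, so its entries are $\pm1$ and $HH^\top=MI$. Put $c=2\varepsilon^{1/k}$. Since $0<c<1-p^{1/k}\le1-\kappa$, continuity gives a shift $\zeta\ge0$ with
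$$\mathbb P(|\zeta+w_1-w_2|\le r)=c .$$

Form $k$ blocks of $M$ disjoint pairs, each with a left and a right agent. Give every pair a meeting point and every agent a parking point, with all these points at least $\Delta$ apart. A paired agent has two initial velocities. It either aims at its parking point or is *active*. An active left agent aims at its meeting point, and an active right agent aims at that point plus $\zeta$. Unpaired agents will always aim at their parking points, and their second grid state is arbitrary.

We restrict to initial states indexed by $(a,a')\in[M]^k\times[M]^k$. In block $\ell$, the only active left agent is number $a_\ell$. Right agent number $t$ is active exactly when $H(t,a'_\ell)=-1$. Each agent's state depends on $a$ alone or on $a'$ alone. Thus $F$ restricts to a matrix of rank at most $R=\operatorname{rank}(F)$.

The probability that no pair with two active agents collides is
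$$W(a,a')=\prod_{\ell=1}^k\Big(1-\frac c2+\frac c2H(a_\ell,a'_\ell)\Big)\ge(1-c)^k>p .$$
The probability of any other collision tends to zero as $\Delta\to\infty$. Choose $\Delta$ so that $\mathcal V\ge p$ and $W-\varepsilon/5\le\mathcal V\le W$ at all these states. Then $W-6\varepsilon/5\le F\le W$. Up to an additive constant, all entries of $F-W$ therefore have modulus at most $3\varepsilon/5$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the complement of the constant vectors, and let $P=\Pi^{\otimes k}$. Since $P$ annihilates constant matrices,
$$\|PF-PW\|_{\mathrm F}^2\le\tfrac9{25}\varepsilon^2M^{2k},\qquad PW=(c/2)^k(\Pi H)^{\otimes k}=\varepsilon(\Pi H)^{\otimes k}.$$
Because $(\Pi H)(\Pi H)^\top=M\Pi$, the matrix $PW$ has $(M-1)^k$ singular values equal to $\varepsilon M^{k/2}$. The Eckart–Young theorem gives
$$\big((M-1)^k-R\big)\,\varepsilon^2M^k\le\tfrac9{25}\varepsilon^2M^{2k}.$$
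Finally $(M-1)^k\ge M^k(1-k/M)\ge M^k/2$, so $R\ge M^k/8$. ∎

Let $\mathcal R(N,n,p,\varepsilon)$ be the least rank of a $(p,\varepsilon)$-certificate, maximized over dynamics, grids, horizons, local policies and pairwise specifications.

**Corollary 1 (Worst-case rank).** *Fix $C\ge1$. Let $0<\varepsilon\le p$ and $p+2\varepsilon<1$, and suppose that $2\le n\le N^C$ and $1/\varepsilon\le N^C$. For all $N$ larger than a constant depending on $C$,*
$$\mathcal R(N,n,p,\varepsilon)=N^{\Theta(k^*)},\qquad k^*=\max\{k\in\mathbb N_{\ge1}:\ p^{1/k}+2\varepsilon^{1/k}<1\},$$
*where the implied constants depend only on $C$.*

The proof is in the Appendix. For uniform accuracy, $p=\varepsilon<1/3$, we have $k^*=\lceil\log_3(1/\varepsilon)\rceil-1$. For fixed $p$ and $\varepsilon\to0$, we have $k^*\sim\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

### 5.2 Shared modes and three-agent constraints

Neither structural hypothesis of Theorem 3 can be dropped. For $a,a'\in\{0,1\}^M$, let $\mathrm{DISJ}(a,a')$ be 1 if no index $t$ has $a_t=a'_t=1$, and 0 otherwise. We use the known fact that every real matrix within $1/6$ of $\mathrm{DISJ}$ in each entry has rank $2^{\Omega(\sqrt M)}$ (Razborov, 2003; Sherstov, 2011).

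**Proposition 1 (Necessity of the hypotheses).** *Let $\varepsilon\le(1-p)/3$. In each of the following settings, there are finite-state agents with $n=2$ and $T=2$ for which every $(p,\varepsilon)$-certificate has rank $2^{\Omega(\sqrt N)}$:*

*(a) collision avoidance, with inputs that depend on the agent's own state and a shared automaton mode;*

*(b) local policies, with conflicts that involve three agents.*

*Proof.* At the first step, one agent displays "go" with probability $1-p$. The others form $M=\lfloor(N-1)/2\rfloor$ pairs, and any remaining agent is idle. Every agent starts in a private cell, and every pair has a common cell. The initial states of the left and right agents carry bits $a,a'\in\{0,1\}^M$.

In (a), the mode records the signal. At the second step, an agent enters its common cell if its bit is 1 and the mode is "go". In (b), it enters whenever its bit is 1, and a conflict means that "go" is displayed while both agents of a pair occupy their common cell.

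In both cases $\mathcal V=p+(1-p)\,\mathrm{DISJ}\ge p$. Hence $(F+\varepsilon/2-p)/(1-p)$ is within $1/6$ of $\mathrm{DISJ}$, and its matrix rank is at most $\operatorname{rank}(F)+1$. ∎

**Remark 1.** Shared modes can still be handled by truncating once per tree vertex. Take a finite abstraction with a mode-dependent policy and its uncorrected, unpruned tensor tree, and impose the pairwise constraints until acceptance. Along the path of a vertex $z$, the modes are fixed and the edge formulas are local tasks. Theorem 2 thus applies to the contribution $\mathcal V_z$ of that path, with $v=v(z)$, and gives a tensor $F_{d,z}$.

Let $d+1\ge23\ln(1/\varepsilon)$. Then $\mathcal V_z-\max(F_{d,z},0)\le\varepsilon v(z)$. This is trivial where $\mathcal V_z\le\varepsilon v(z)$, and follows from (5) elsewhere. The accepting paths from a given mode are disjoint events, so
$$\mathcal V-\varepsilon\le\sum_z\max(F_{d,z},0)\le\mathcal V .$$

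## 6. Benchmarking

The figures below are evaluations of the formulas above. No simulations were run.

### 6.1 System size

Take Theorem 1 with $N=20$, the largest team in Wang et al. (2025b), and with $T=1$, $r=8$ and $n=20000$. We apply (3) with $b=0$ and $\theta=0.1$. The union bound is a signed CPD with at most $1+\binom N2n$ terms.

| Tensor | Number of terms | Mean over the grid |
|---|---|---|
| True value $\mathcal V$ | – | $\ge0.99$ |
| Any sound nonnegative CPD | $\le10^{12}$ | $<0.0002$ |
| Union bound | $<4\times10^6$ | $\ge0.99$ |

### 6.2 Clumped conflicts

The union bound succeeds above because the expected number of conflicts is small. Suppose instead that, with probability 0.1, agent 1 follows a trajectory in conflict with all other agents, and that no other conflict can occur. Then $\mathcal V=0.9$.

Ordinary inclusion–exclusion of odd order $d$ returns $0.9-0.1\binom{N-2}d$. For $N=20$ this is negative for every odd $d\le17$. All conflicts share agent 1, so $Z\le1$, and $F_1=0.9$ is exact.

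## 7. Conclusions

Collision avoidance can force tensor trees to have $N^{\Theta(N)}$ vertices, and the cause is the nonnegativity of their terms. For local policies and pairwise specifications, inclusion–exclusion over leading conflicts gives signed certificates of polynomial rank at fixed threshold and accuracy. Their exponent is optimal up to a constant factor in the range of Corollary 1.

The constants in our upper bounds are large, and the horizon-independent construction is randomized. A deterministic construction of that rank and the exact leading constant of the exponent remain open.

## Appendix

We use the following inequality for self-bounding functions.

**Proposition 2 (Boucheron et al., 2013, Thm. 6.12).** *Let $f\ge0$ be a function of independent random variables. Suppose there are functions $f_i$, not depending on the $i$-th variable, with $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le f$. Then $\ln\mathbb E e^{\theta f}\le(e^\theta-1)\,\mathbb Ef$ for every real $\theta$.*

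**Proof of Lemma 2.** Discard values of probability zero. We construct a number $\mu$ with $\mathbb E\binom Zk\le\mu^k/k!$ and $U\le e^{-\mu/8}$.

**(A fractional matching.)** Consider families of functions $\xi_{ij}(\omega_i,\omega_j)$, one for each unordered pair, such that
$$0\le\xi_{ij}\le B_{ij},\qquad D_i(\omega_i):=\sum_{j\ne i}\mathbb E[\xi_{ij}\mid\omega_i]\le2\quad\text{for all }i,\ \omega_i .$$
They form a nonempty compact polytope. Choose a family that maximizes $\mu=\sum_{i<j}\mathbb E\xi_{ij}$.

Call agent $i$ *heavy* if $D_i(\omega_i)=2$, and *light* otherwise. If two light agents are in conflict, then $\xi_{ij}=1$ at their values. Otherwise that entry could be increased slightly, contradicting maximality. Put
$$\mu_1=\sum_i\mathbb P(i\text{ is heavy}),\qquad\mu_2=\sum_{i<j}\mathbb P(i,j\text{ are light and in conflict}).$$
In the identity $2\mu=\sum_i\mathbb ED_i$, heavy values contribute $2\mu_1$ and light values contribute at least $2\mu_2$. Hence $\mu_1+\mu_2\le\mu$.

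**(The moment bound.)** Call the events in the sums $\mu_1$ and $\mu_2$ *witnesses*. Every leading pair yields a witness that occurs and involves only agents of that pair: either one of them is heavy, or both are light and in conflict. Since leading pairs are disjoint, $\binom Zk$ is at most the number of $k$-sets of occurring witnesses on pairwise disjoint sets of agents.

Witnesses on disjoint sets of agents are independent. As in Erdős and Tetali (1990), summing the products of their probabilities gives
$$\mathbb E\binom Zk\le\frac{(\mu_1+\mu_2)^k}{k!}\le\frac{\mu^k}{k!}.\tag{7}$$

**(The bound on $U$.)** For $S\subseteq[N]$, define a function of $\omega_S$ by
$$h_S=\sum_{j\notin S}\mathbb E_{\omega_j}\Big[1-\prod_{i\in S}(1-\xi_{ij})\Big].$$
When there is no conflict, all $\xi_{ij}$ vanish. Using independence and $1-t\le e^{-t}$, we obtain
$$U\le\mathbb E_{\omega_S}\prod_{j\notin S}\mathbb E_{\omega_j}\prod_{i\in S}(1-\xi_{ij})\le\mathbb E\,e^{-h_S}.$$

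For $i\in S$, let $h_{S,i}$ be $h_S$ with the factor of agent $i$ omitted from each product. Then
$$h_S-h_{S,i}=\sum_{j\notin S}\mathbb E_{\omega_j}\Big[\xi_{ij}\prod_{i'\in S\setminus\{i\}}(1-\xi_{i'j})\Big]\in[0,D_i]\subseteq[0,2].$$
Numbers $t_i\in[0,1]$ satisfy $\sum_it_i\prod_{i'\ne i}(1-t_{i'})\le1-\prod_i(1-t_i)$. Therefore $\sum_{i\in S}(h_S-h_{S,i})\le h_S$. Proposition 2, with $f=h_S/2$ and $\theta=-2$, yields
$$\ln\frac1U\ge\frac{1-e^{-2}}2\,\mathbb Eh_S\qquad\text{for every }S.\tag{8}$$

Now put each agent in $S$ independently with probability $1/2$. Given $\omega_j$ and $j\notin S$, the factors $1-\mathbf 1_{i\in S}\,\xi_{ij}$ are independent over $i\ne j$. The average of $\mathbb Eh_S$ over $S$ is therefore
$$\frac12\sum_j\mathbb E\Big[1-\prod_{i\ne j}\big(1-\tfrac12\mathbb E[\xi_{ij}\mid\omega_j]\big)\Big]\ge\frac12\sum_j\mathbb E\big[1-e^{-D_j/2}\big]\ge\frac{1-e^{-1}}2\,\mu .$$
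The last step uses $1-e^{-t}\ge(1-e^{-1})t$ on $[0,1]$ and $\sum_j\mathbb ED_j=2\mu$. Since $(1-e^{-2})(1-e^{-1})/4>1/8$, inequality (8) gives $\mu\le8\ln(1/U)$. Together with (7), this proves the lemma. ∎

**Proof of Corollary 1.** From $\varepsilon\le p$ we get $3\varepsilon^{1/k^*}<1$, so $k^*<\log_3(1/\varepsilon)\le C\log_3N$. For large $N$, Theorem 4 therefore applies with $k=k^*$ and gives $\mathcal R\ge N^{k^*/2}$. Enlarging the grids from 2 to $n$ states cannot lower the required rank.

For the upper bound, put $j=k^*+1$ and $u=\ln(1/p)/j$. By maximality of $k^*$,
$$1\le e^{-u}+2\varepsilon^{1/j}\le3e^{-u}.$$
Hence $u\le\ln3$. Concavity of $1-e^{-u}$ on $[0,\ln3]$ then gives
$$\varepsilon^{1/j}\ge\frac{1-e^{-u}}2\ge0.3\,u .$$
Moreover $\varepsilon\le\min(p,1-p)\le4p(1-p)$. Thus $p-\varepsilon/4\ge p^2$, and $8\ln\frac1{p-\varepsilon/4}\le16uj$.

Take $d+1=150j$. Since $(d+1)!\ge((d+1)/e)^{d+1}$, the left side of the first condition in (6) is at most
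$$\Big(\frac{16e\,u}{150}\Big)^{150j}\le(0.3\,u)^{150j}\le\varepsilon^{150}\le\frac\varepsilon2 .$$
Theorem 3 therefore applies with $d<300k^*$. For $\beta=1/2$ we have $Nnm=N^{O(C)}$, and so $\mathcal R\le N^{O(Ck^*)}$. ∎
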